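\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\fC}{\mathfrak C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\tO}{\widetilde O}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp acceleration exponents for the stochastic momentum\\
optimizer with and without learning rate warm-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Momentum stochastic gradient descent (SGD) is usually run with a fixed momentum
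parameter and prescribed learning rates. We determine how much it can accelerate
on strongly convex objectives with Lipschitz gradient and Hessian, from a start at
bounded distance from the minimizer. For nonincreasing learning rates the optimal
number of steps is $\kappa^{5/7+o(1)}$, where $\kappa$ is the condition number.
The learning rates $\Gamma n^{-3/5}$ attain this exponent, which improves the known
bound $\kappa^{3/4}$. No momentum parameter and no nonincreasing schedule attains a
smaller one. An exponential warm-up lowers the number of steps to
$\kappa^{1/2+o(1)}$. Warm-up is thus necessary and sufficient for full acceleration
on this class. Both upper bounds need only one-point convexity and hold for every
mini-batch size, with a noise term that is optimal up to logarithms.
\end{abstract}

\tableofcontents

\section{Introduction}

Momentum \cite{Pol} is part of most optimizers used to train neural networks, and its
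purpose is acceleration. On quadratics with condition number $\kappa$ it reduces the
number of steps from order $\kappa$ to order $\sqrt\kappa$. In applications the momentum
parameter is typically fixed, and only the learning rate follows a schedule.

Gallon and Jentzen \cite{GJ} analyze this method under one-point convexity. They prove
convergence for nonincreasing learning rates which tend to zero and have a divergent sum,
and they give rates for the learning rates $\Gamma n^{-\lambda}$. Their bounds show no
gain from momentum. This raises three questions. Does their algorithm accelerate beyond
quadratics? Which decay is best? Is anything lost by never increasing the learning rate?
We answer all three for objectives with a Lipschitz Hessian.

\subsection{Main result: Optimal learning rates for momentum SGD}

\begin{definition}\label{def}
Let $\kappa\ge2$ and $\sigma\ge0$. A $(\kappa,\sigma)$-problem consists of a dimension
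$d$, a function $f\in C^2(\R^d,\R)$, points $\xi,\vartheta\in\R^d$ with
$\nabla f(\vartheta)=0$ and $\|\xi-\vartheta\|\le1$, i.i.d.\ random variables $U_{n,j}$,
$n,j\in\N$, and a measurable $\R^d$-valued map $G$ such that for all
$\theta,\theta'\in\R^d$
\begin{gather}
\|\nabla^2f(\theta)\|\le1,\qquad
\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le\|\theta-\theta'\|,\notag\\
\ip{\theta-\vartheta}{\nabla f(\theta)}\ge f(\theta)-f(\vartheta)
 +\tfrac1{2\kappa}\|\theta-\vartheta\|^2,\label{onepoint}\\
\E[G(\theta,U_{1,1})]=\nabla f(\theta),\qquad
\E\|G(\theta,U_{1,1})-\nabla f(\theta)\|^2\le\sigma^2.\notag
\end{gather}
Momentum SGD with parameter $\alpha\in[0,1)$, learning rates $\gamma_n>0$, and
mini-batch size $J$ is given by $\Theta_0=\xi$, $\mathbf m_0=0$, and
\[
\mathbf m_n=\alpha\mathbf m_{n-1}+\frac{1-\alpha}J\sum_{j=1}^JG(\Theta_{n-1},U_{n,j}),
\qquad \Theta_n=\Theta_{n-1}-\gamma_n\mathbf m_n .
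\]
\end{definition}

\begin{theorem}\label{main}
There is an absolute constant $\fC$ such that the following holds. In items (i) and (ii)
let $\kappa\ge2$, $N\ge2$, $\varepsilon\in(0,\frac12]$, $\Lambda=\log(N/\varepsilon)$,
$\eta=32\Lambda/N$, and $\alpha=1-\eta$.
\begin{enumerate}[label=(\roman*)]
\item \textup{(Polynomial decay.)} If $N\ge\fC\kappa^{5/7}\Lambda^3$ and
$\gamma_n=\kappa\eta(N/n)^{3/5}$, then for every $(\kappa,\sigma)$-problem and every
$J\in\N$
\begin{equation}\label{upper}
\E\bigl[\min\{1,\|\Theta_N-\vartheta\|^2\}\bigr]
\le\varepsilon+\fC\Lambda^3\,\frac{\kappa^2\sigma^2}{JN}.
\end{equation}
\item \textup{(Warm-up.)} If $N\ge\fC\kappa^{1/2}\Lambda$ and
$\gamma_n=\eta\min\{e^{\eta n/4},\kappa\}$, then \eqref{upper} holds for every
$(\kappa,\sigma)$-problem and every $J\in\N$.
\item \textup{(Lower bound without warm-up.)} For every $\nu>0$ there is $\kappa_0$ with
the following property. For all $\kappa\ge\kappa_0$, $N\le\kappa^{5/7-\nu}$,
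$\alpha\in[0,1)$, and $\gamma_1\ge\dots\ge\gamma_N>0$ there is a $(\kappa,0)$-problem
with $\nabla^2f\succeq\kappa^{-1}\mathrm{Id}$ on $\R^d$ and
$\|\Theta_N-\vartheta\|\ge\frac12$.
\end{enumerate}
\end{theorem}

Items (i) and (ii) follow from Proposition~\ref{tail}. Item (iii), the main contribution,
is proved in Subsection~\ref{sec:end}. We add some comments on the statement.

The unit constants in Definition~\ref{def} are a normalization. A problem with convexity
constant $\mu$, Lipschitz constants $L_1$ and $L_2$ for the gradient and the Hessian, and
initial distance $R$ rescales to $\kappa=\max\{L_1,L_2R\}/\mu$. Condition
\eqref{onepoint} follows from strong convexity and implies the one-point condition of
\cite{GJ} with $c=1/\kappa$.

Item (i) concerns exactly the algorithm of \cite[Theorem~1.1]{GJ}, with $\lambda=3/5$. By
item (iii), no nonincreasing schedule has a better exponent, even if it is tuned to
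$\kappa$ and $N$ and begins with arbitrarily large steps. The exponent $1/2$ in item (ii)
is optimal already for quadratics \cite{Nes}. So is the order $\kappa^2\sigma^2/(JN)$,
which is the error of estimating a mean from $JN$ samples.

The error in \eqref{upper} is truncated at $1$. Projecting only the final iterate onto the
unit ball around $\xi$ gives an ordinary mean square bound, at the cost of a factor $4$.
The objective in item (iii) depends on the schedule, and its dimension may grow with
$\kappa$. We do not determine the optimal logarithmic factors.

The exponent $5/7$ has the following informal explanation. Let $h=(1-\alpha)\gamma$.
Decreasing $h$ removes energy from the iteration, but on the worst objectives an energy of
order $h^{1/3}$ remains. The steps then have length $h^{2/3}$. The cubic discretization
error can thus raise the energy by a fraction $h^{5/3}$ per step, so stability requires
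$Nh^{5/3}$ to be at most about $1$. Progress in the flat directions requires $N^2h$ to be
at least about $\kappa$. Together these conditions force $N^{7/5}\ge\kappa$.

\subsection{Literature review}

With constant parameters the momentum method can cycle \cite{LRP}, and it does not
accelerate from arbitrary starting points, even under bounds on higher derivatives
\cite{GTD}. The closest earlier result is due to Orvieto \cite{Orv}. For a Lipschitz
Hessian and constant parameters he proves that $O(\kappa^{3/4})$ deterministic steps halve
the objective gap. He assumes only a bounded initial gap, which is weaker than our
assumption on the starting point. For analytic objectives he obtains
$O(\sqrt\kappa\log\kappa)$.

Liu et al.\ \cite{LWS} find the size of the basin of attraction for constant parameters.
The corrected energy and the trapezoidal estimate in Section~\ref{sec:upper} appear in
\cite{LWS,Orv}; see also \cite{MT}. Our time-dependent weights are modeled on the
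subcritical Lyapunov analysis of \cite{ACR}. Lemma~\ref{pump} uses the mechanism behind
the scalar cycles of \cite{LWS}, namely interlacing inbound and outbound iterates.
Without a Lipschitz Hessian, lower bounds for schedules of both parameters on convex
objectives are given in \cite{MZ}, and upper bounds for randomized schedules in \cite{HZ}.

For stochastic gradients, acceleration of mini-batch momentum SGD on quadratics is proved,
for example, in \cite{BCW,DBV,PLWZ}. Methods of Nesterov type attain the optimal
stochastic rate on general smooth strongly convex objectives \cite{GL}. Under only a
restricted secant inequality and a linear growth bound, gradient descent cannot be
improved \cite{GGIM}.

The explanations of warm-up in \cite{AIL,LGP} rest on curvature bounds that decrease with
the loss. In Theorem~\ref{main} the curvature bound is uniform, and the need for warm-up
comes from the momentum.

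\subsection{Structure of this article}

Section~\ref{sec:upper} derives a Lyapunov recursion and both upper bounds.
Section~\ref{sec:lower} proves the lower bound. There we reduce the claim to producing one
very large iterate (Subsections~\ref{sec:exit} and~\ref{sec:red}), show how an objective
can preserve energy while the learning rate decays (Subsections~\ref{sec:times}
and~\ref{sec:relay}), and turn this energy into exponential growth
(Subsection~\ref{sec:end}).

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to
line.

\section{Upper error bounds: framework and Lyapunov analysis}\label{sec:upper}

One Lyapunov function covers both schedules of Theorem~\ref{main}. We introduce it in
Subsection~\ref{sec:frame}, estimate one step in Subsection~\ref{sec:lyap}, and iterate
the estimate in Subsection~\ref{sec:err}.

\subsection{Framework}\label{sec:frame}

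We may assume $\vartheta=0$ and $f(0)=0$. Put $\eta=1-\alpha$, $h_n=\eta\gamma_n$,
$x_n=\Theta_n$, $v_n=-\mathbf m_n/\eta$, and $g_n=\nabla f(x_n)$. Then
\begin{equation}\label{rec}
v_n=\alpha v_{n-1}-g_{n-1}-\epsilon_n,\qquad x_n=x_{n-1}+h_nv_n,\qquad v_0=0.
\end{equation}
Given the past, $\epsilon_n$ has mean zero and second moment at most $\sigma^2/J$.

\begin{setting}\label{set:up}
Assume the hypotheses of item (i) (the decay case) or item (ii) (the warm-up case) of
Theorem~\ref{main}. In the decay case let $u_n=1/(5n)$ for $n\ge1$, $u_0=u_1$, and
$h_0=h_1$. In the warm-up case let $u_n=0$ and $h_0=\eta^2$. Let $a=\eta/4$,
$b_n=u_n+a$, $\beta_n=4u_n^2+2u_na+3a^2$, and
\[
V_n=f(x_n)+\frac{h_n}2\ip{v_n}{\alpha v_n-g_n}+b_n\ip{x_n}{v_n}
+\frac{\beta_n}{2h_n}\|x_n\|^2 .
\]
\end{setting}

In the decay case $h_1\Lambda=32^2\kappa\Lambda^3N^{-7/5}\le C\fC^{-7/5}$, and in the
warm-up case $h_n\le\kappa\eta^2\le C\fC^{-2}$. In both cases $h_n\ge\eta^2$ for $n\le N$.
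We take $\fC$ so large that $h_n\le\frac1{100}$, and hence $\eta\le\frac1{10}$.

\begin{lemma}\label{basic}
Assume Setting~\ref{set:up}. Then $f(x)\ge\|x\|^2/(2\kappa)$,
$\|\nabla f(x)\|^2\le2f(x)$, and
\begin{equation}\label{trap}
f(y)\le f(x)+\tfrac12\ip{\nabla f(x)+\nabla f(y)}{y-x}+\tfrac1{12}\|y-x\|^3
\end{equation}
for all $x,y$. Moreover,
$V_n\ge\frac12f(x_n)+\frac1{40}\bigl(h_n\|v_n\|^2+b_n^2\|x_n\|^2/h_n\bigr)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{basic}]
By \eqref{onepoint}, $\frac{d}{dt}(f(tx)/t)\ge\|x\|^2/(2\kappa)$. Integration over $(0,1]$
gives the first claim. The second follows from
$0\le f(x-\nabla f(x))\le f(x)-\frac12\|\nabla f(x)\|^2$. Inequality \eqref{trap} is the
error bound of the trapezoidal rule. The last claim follows from
$\beta_n\ge\frac32b_n^2$, $\alpha\ge\frac9{10}$, and
\[
\tfrac h2|\ip vg|\le\tfrac1{40}h\|v\|^2+\tfrac1{20}f,\qquad
b|\ip xv|\le\tfrac25h\|v\|^2+\tfrac58b^2\|x\|^2/h .\qedhere
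\]
\end{proof}

\subsection{Lyapunov recursion}\label{sec:lyap}

The next lemma shows that $V_n$ contracts at the rate $b_{n-1}$ up to explicit errors.

\begin{lemma}\label{onestep}
Assume Setting~\ref{set:up}, let $1\le n\le N$, and omit the index $n-1$. There are an
absolute constant $C_0$ and a vector $\zeta_n$ determined by $(x,v)$ such that
$\|\zeta_n\|^2\le C_0h_nV$ and
\begin{equation}\label{step}
V_n\le\Bigl[1-b+C_0b(b+\sqrt h)+C_0h^{3/2}\sqrt V\Bigr]V
+\ip{\zeta_n}{\epsilon_n}+C_0h_n\|\epsilon_n\|^2+\|h_n\epsilon_n\|^3 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{onestep}]
By \eqref{trap} we have $V_n\le Q(v_n)+\frac1{12}\|h_nv_n\|^3$, where
\[
Q(w)=f(x)+\frac{h_n}2\ip{g+\alpha w}w+b_n\ip{x+h_nw}w+\frac{\beta_n}{2h_n}\|x+h_nw\|^2 .
\]
Let $w=\alpha v-g$, so that $v_n=w-\epsilon_n$. Lemma~\ref{basic} and $\eta\le4b$ give
\[
\|g\|\le C\sqrt V,\quad \|v\|\le C\sqrt{V/h},\quad \|x\|\le C\sqrt{hV}/b,\quad
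\|w-v\|\le C(b+\sqrt h)\sqrt{V/h}.
\]
Hence $\zeta_n=-\nabla Q(w)$ satisfies the stated bound, $\|\nabla^2Q\|\le Ch_n$, and
$\frac1{12}\|h_nv_n\|^3\le C(hV)^{3/2}+\|h_n\epsilon_n\|^3$.

It remains to bound $Q(w)$. Let $\theta=\log(h/h_n)$. We have $\theta=O(b)$,
$b_n-b=-5u^2+O(b^3)$, and $\beta_n-\beta=-40u^3-10u^2a+O(b^4)$. These estimates are trivial
for $n=1$ in the decay case, where $b\ge\frac15$. Using
$\ip{g+\alpha w}w=\alpha\ip vw-\eta\|w\|^2$ and the bounds above, we obtain
\begin{align*}
Q(w)-(1-b)V={}&b\bigl(f(x)-\ip xg\bigr)+\bigl(\tfrac32b-\tfrac12\theta-\eta\bigr)h\|v\|^2\\
&+\bigl(b_n-b-\eta b+b^2+\beta\bigr)\ip xv+\frac{\Xi}{2h}\|x\|^2
+O\bigl(b(b+\sqrt h)V\bigr),
\end{align*}
where $\Xi=\beta_n-\beta+\beta(\theta+b)$.

Since $\beta+b^2-\eta b=5u^2$, the coefficient of $\ip xv$ is $O(b^3)$. In the decay case
$\theta=3u+O(b^2)$, and in the warm-up case $-a\le\theta\le0$. In both cases the
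coefficient of $h\|v\|^2$ is at most $Cb^2$. By \eqref{onepoint} it now suffices to show
$\Xi\le bh/\kappa+Cb^4$.

In the decay case $h/\kappa\ge16a^2$ and
\[
\Xi=-24u^3+2u^2a+14ua^2+3a^3+O(b^4)\le16a^2b+Cb^4 .
\]
In the warm-up case either $\theta=-a$ and $\Xi=0$, or $h\ge e^{-a}\kappa\eta^2$ and
$\Xi\le3a^3\le bh/\kappa$.
\end{proof}

\subsection{Error bounds for polynomial decay and for warm-up}\label{sec:err}

The factor in \eqref{step} is useful only while $V$ is small. We therefore iterate
\eqref{step} up to a stopping time.

\begin{prop}\label{tail}
Assume Setting~\ref{set:up} with $\fC$ sufficiently large. Then
$\Pp(\|x_N\|^2>t)\le C\Lambda^2\kappa^2\sigma^2/(JNt)$ for all $t\in[\varepsilon,1]$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{tail}]
Call $n$ a warm-up step if we are in the warm-up case and $h_n<\kappa\eta^2$. Let
$\rho_n=b_{n-1}$ for warm-up steps and $\rho_n=b_{n-1}-a/2$ otherwise. Let
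$\bar A_0=1/h_1$ in the decay case and $\bar A_0=1$ in the warm-up case, so that
$V_0\le\bar A_0$. For $s\in[\varepsilon N^{-2},1]$ put
\[
\bar A_n=e^{-\rho_n}\bar A_{n-1},\qquad A_n=\max\{\bar A_n,s/\kappa\}.
\]
Since $\kappa\bar A_N\le N^2e^{-\eta N/8}\le\varepsilon N^{-2}$, we have $A_N=s/\kappa$.

Let $K\ge1$ and let $\fC$ be large in terms of $K$. We claim that there are deterministic
$\delta_n\ge0$, with sum at most an absolute constant $C_1$, such that the bracket in
\eqref{step} is at most $e^{\delta_n-\rho_n}$ whenever $V_{n-1}\le KA_{n-1}$.

Indeed, $b(b+\sqrt h)\le2u^2+u\sqrt h+2a\sqrt h$, and the first two terms have bounded
sums. In the decay case $\bar A_{n-1}\le Ch_1^{-1}n^{-1/5}$, so
\[
\sum_{n\le N}h_{n-1}^{3/2}\sqrt{KA_{n-1}}
\le C\sqrt K\Bigl(\sum_{n\le N}\frac{h_1}n+N\kappa\eta^3\Bigr)\le C\sqrt Kh_1\Lambda\le1 .
\]
In the warm-up case $hA\le2\eta^2$, so $h^{3/2}\sqrt{KA}\le C\sqrt K\,ah$. In both cases
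the remaining error is at most $C\sqrt K\,a\sqrt h\le a/2$. The definition of $\rho_n$
absorbs it outside the warm-up steps. Over the warm-up steps it forms a geometric sum of
size at most $C\sqrt{K\kappa\eta^2}\le1$. This proves the claim.

Fix $K=e^{C_1}(C_0+3)$, let $\tau$ be the first $n$ with $V_n>KA_n$, and put
$\omega_n=e^{-\delta_1-\dots-\delta_n}/A_n\le\kappa/s$. For $n\le\min\{\tau,N\}$,
inequality \eqref{step} yields
\[
\omega_nV_n\le1+\sum_{k\le n}\omega_k\ip{\zeta_k}{\epsilon_k}
+\frac\kappa s\sum_{k\le n}\bigl(C_0h_k\|\epsilon_k\|^2+\|h_k\epsilon_k\|^3\bigr).
\]
Let $\Sigma=\frac{\kappa\sigma^2}{sJ}\sum_{k\le N}h_k\le C\Lambda^2\kappa^2\sigma^2/(JNs)$.
The martingale in this display, stopped at $\tau$, has second moment at most $C\Sigma$. The
sum $\frac\kappa s\sum_{k\le N}h_k\|\epsilon_k\|^2$ has mean at most $\Sigma$. By the Doob
and Markov inequalities, both stay below $1$ outside an event of probability $C\Sigma$.

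When they do, $\|h_k\epsilon_k\|^3\le h_k\|\epsilon_k\|^2$ and $\omega_nV_n\le C_0+3$.
Hence $\tau>N$ and $\|x_N\|^2\le4\kappa V_N\le4Ks$. Now take $s=t/(4K)$, which is allowed
because $N^2\ge4K$ for large $\fC$.
\end{proof}

Integration over $t\in[\varepsilon,1]$ proves items (i) and (ii) of Theorem~\ref{main}.

\section{Lower error bounds for nonincreasing learning rates}\label{sec:lower}

We now prove item (iii) of Theorem~\ref{main}. The objective will be a weak quadratic plus
convex terms which pass momentum from one coordinate to the next.

\subsection{Framework and large iterates}\label{sec:exit}

\begin{setting}\label{set:low}
Fix $\nu\in(0,\frac1{10})$. Let $\kappa$ be sufficiently large, $N\le\kappa^{5/7-\nu}$,
$\alpha=1-\eta\in[0,1)$, and $h_1\ge\dots\ge h_N>0$, and consider \eqref{rec} with
$\epsilon_n=0$. Let $\mu=2/\kappa$ and $\ell=\log\kappa$. Fix a smooth nondecreasing
function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $H$ be the
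absolute constant chosen in Lemma~\ref{launch}, and let $m$ be the number of indices with
$h_n>H$.
\end{setting}

We assume Setting~\ref{set:low} throughout this section. All limits are taken as
$\kappa\to\infty$ and are uniform in $N$, $\alpha$, and $(h_n)$.

A \emph{term} is a nonnegative convex $C^2$ function of at most three coordinates which
vanishes at $0$, and whose Hessian has norm and Lipschitz constant at most $\frac17$. We
construct
\begin{equation}\label{f0}
f_0(x)=\tfrac\mu2\|x\|^2+\text{a finite sum of terms},
\end{equation}
where each coordinate occurs in at most three terms. Such an $f_0$ has minimizer $0$ and a
$\frac12$-Lipschitz Hessian with spectrum in $[\mu,\frac12]$.

The first lemma shows that one very large iterate is enough, whatever happens afterwards.

\begin{lemma}\label{exit}
Let $f_0$ be as in \eqref{f0} and $\|x_0\|\le1$. Suppose that a coordinate $w$ of the
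iterates satisfies $w_n=0$ for $n\le m$, and $w_k\ge\exp(\kappa^{2/9})$ for some $k<N$ with
$h_{k+1}\ge1/\kappa$. Then the conclusion of item (iii) of Theorem~\ref{main} holds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{exit}]
Let $\rho=\exp(\kappa^{2/9})/(N+1)$. Choose $i\in\{0,\dots,N\}$ such that
$(i\rho,(i+1)\rho)$ contains none of $w_0,\dots,w_{N-1}$, and put $b(w)=\chi(w/\rho-i)$.
Fix $\zeta\in C_c^\infty(\R)$ with $\zeta(t)=t$ on $[-1,1]$. Add a coordinate $y$ with
$y_0=0$, and for $\lambda\in[\mu,2\mu]$ let
\[
f_\lambda(x,y)=f_0(x)+\tfrac\lambda2y^2-\rho^{3/2}b(w)\zeta(y/\rho).
\]
The last summand has gradient zero at $0$, and its second and third derivatives are
$O(\rho^{-1/2})$. So $f_\lambda$ defines a $\kappa^{-1}$-strongly convex
$(\kappa,0)$-problem with $\vartheta=0$.

Since $b'(w_n)=0$ for $n<N$, the iterates $x_n$ are unchanged. As long as $|y|\le\rho$ we
have $y_n=\sqrt\rho\,\pi_n(\lambda)$, where the polynomials $\pi_n$ are given by
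\[
u_{n+1}=\alpha u_n-\lambda\pi_n+b(w_n),\qquad \pi_{n+1}=\pi_n+h_{n+1}u_{n+1},
\qquad \pi_0=u_0=0 .
\]
For complex $|\lambda|\le3\mu$, the quantity $R_n=|\pi_n|+\mu^{-1/2}|u_n|$ vanishes for
$n\le m$. Afterwards it satisfies $R_{n+1}\le(1+C\sqrt\mu)R_n+C\mu^{-1/2}$. Hence
$|\pi_n(\lambda)|\le\exp(C\kappa^{3/14})$. Since $\frac3{14}<\frac29$, the condition
$|y|\le\rho$ never fails. Also $\pi_N(0)\ge h_{k+1}\ge1/\kappa$, because $b\ge0$ and
$b(w_k)=1$.

By the two-constant theorem \cite[Section~4.3]{Ran}, every polynomial $\pi$ satisfies
\[
|\pi(0)|\le\Bigl(\max_{[\mu,2\mu]}|\pi|\Bigr)^{\omega}
\Bigl(\max_{|\lambda|=3\mu}|\pi|\Bigr)^{1-\omega}.
\]
Here $\omega\in(0,1)$ is the harmonic measure at $0$ of $[1,2]$ in
$\{|\lambda|<3\}\setminus[1,2]$. Thus $|\pi_N(\lambda)|\ge\exp(-C\kappa^{3/14})$ for some
$\lambda\in[\mu,2\mu]$, and for this $\lambda$ we have $|y_N|\ge1$.
\end{proof}

\subsection{Reduction to a nearly undamped recursion}\label{sec:red}

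We first deal with the large steps. Then we remove the damping and the quadratic in
\eqref{f0} by a change of variables. By \emph{force} we mean the negative gradient of the
terms.

\begin{lemma}\label{launch}
Suppose $m\ge1$. There is a term in coordinates $(q,y,z)$ such that the iteration started
at $(1,0,0)$ has $y_n=z_n=0$ for $n<m$ and $y_m=z_m\ge4$. At time $m$ the $y$- and
$z$-components of $v_m$ are equal and lie in $[0,1]$. The term exerts no force on $y$ or
$z$ where $y+z\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{launch}]
Let $q_n$ be the iterates for $(\frac1{20}+\frac\mu2)q^2$ with $q_0=1$, and let $H\ge60$.
Then $|q_{n+1}|\ge2|q_n|$ for $n<m$. Indeed, by induction
$|v_n|\le\frac3{2H}|q_n|$, so $|v_{n+1}|\ge|q_n|/20$.

With $\Phi(t)=\int_0^t\chi$, take
\[
\tfrac1{20}q^2+c_*\Phi\Bigl(\chi\bigl(\operatorname{sgn}(q_{m-1})q-|q_{m-1}|+1\bigr)-y-z\Bigr).
\]
The Hessian of the second summand is a positive semidefinite matrix plus an entry $O(c_*)$
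in position $(q,q)$. So this is a term for a small absolute constant $c_*\le1$. The second
summand exerts no force before time $m-1$, and none where $y+z\ge1$. At time $m-1$ it
exerts the force $c_*$ on both $y$ and $z$. Choose $H=\max\{60,4/c_*\}$.
\end{proof}

If $m=0$, we instead start a single coordinate $y$ at $1$. All coordinates introduced later
start at $0$.

\emph{From now on we shift time by $m$}, so that $N'=N-m$ steps remain and $h_n\le H$. At
time $0$ the coordinate $y$ has position $D\ge1$ and velocity $p_*\in[0,1]$.

Every coordinate other than $q$, and every linear combination of such coordinates, obeys
\[
v_{n+1}=\alpha v_n-\mu x_n+F_n,\qquad x_{n+1}=x_n+h_{n+1}v_{n+1},
\]
where $F_n$ is the force on it. Let $(c_n,d_n)$ be the solution $(x_n,v_n)$ for $F=0$ and
$(c_0,d_0)=(1,0)$. Put $S_n=\sum_{k\le n}h_k\min\{k,1/\eta\}$. As long as
$\mu S_n\le\frac12$, induction gives
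\begin{equation}\label{cd}
1-\mu S_n\le c_n\le c_{n-1}\le1,\qquad -\mu\min\{n,1/\eta\}\le d_n\le0 .
\end{equation}
The variables $X_n=x_n/c_n$ and $W_n=c_nv_n-d_nx_n$ satisfy
\[
W_{n+1}=\alpha W_n+c_nF_n,\qquad X_{n+1}=X_n+\frac{h_{n+1}}{c_nc_{n+1}}W_{n+1}.
\]

If $\mu S_{N'}\le\frac12$, we add no further terms. Then $y_{N'}\ge c_{N'}D\ge\frac12$, and
item (iii) holds. \emph{We may therefore assume $\mu S_{N'}>\frac12$.} Then some
$n_*\le N'$ satisfies
\begin{equation}\label{nstar}
h_{n_*}\min\{n_*,1/\eta\}\ge\tfrac14\kappa^{2/7+\nu},\qquad\text{and hence}\qquad
h_{n_*}\ge\tfrac14\kappa^{-3/7+2\nu}.
\end{equation}

Put $h(t)=h_{\lceil t\rceil}$. This function is left-continuous and jumps only downwards,
so the first passage times
\[
\tau_0=\min\{t\colon t\,h(t)^{5/3}\ge\kappa^\nu\},\qquad
\tau_1=\min\{t\colon t\,h(t)\ge\kappa^{2/7}\}
\]
are attained with equality. By \eqref{nstar}, both exist and are at most
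$4\kappa^{-\nu}\min\{n_*,1/\eta\}$. For $t\le\tau_0$ we have
$t\,h(t)\le\kappa^\nu h_{n_*}^{-2/3}=o(\kappa^{2/7})$. Consequently
\begin{equation}\label{small}
2\tau_0\le\tau_1<n_*,\qquad \eta\tau_1\le4\kappa^{-\nu},\qquad
\mu S_{\lfloor\tau_1\rfloor}\le2\kappa^{-\nu},\qquad \mu N\sum_{n\le\tau_1}h_n=o(1).
\end{equation}

We call $X_n$ the \emph{height} and $P_n=\alpha^{-n}W_n$ the \emph{momentum}. Up to time
$\tau_1$,
\begin{equation}\label{free}
P_{n+1}=P_n+e_nF_n,\qquad X_{n+1}=X_n+k_{n+1}P_{n+1},
\end{equation}
where
\[
e_n=\alpha^{-n-1}c_n=1+O(\kappa^{-\nu}),\qquad
k_n=\frac{\alpha^nh_n}{c_{n-1}c_n}=\bigl(1+O(\kappa^{-\nu})\bigr)h_n .
\]
In particular, a coordinate with momentum $0$ and no force keeps its height.

\subsection{Choice of flight times}\label{sec:times}

Write $A\lesssim A'$ if $A\le e^{C\sqrt\ell}A'$, and use $\asymp$ and $\tO$ in the same
sense. Put
\[
\delta=\exp(-\ell^{2/3}),\qquad B=\exp(\ell^{3/4}),\qquad L(t)=t^2h(t).
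\]
Each of $e^{\sqrt\ell}$, $1/\delta$, $B$, $\kappa$ eventually exceeds every fixed power of
its predecessor. Let $T_0$ be the first time at which $L=B$, and put
$t_0=T_0/2\ge\frac12\sqrt{B/H}$.

Consider the continuous version $\dot X=hP$, $\dot P=-s$ of \eqref{free} with a constant
force. A flight which leaves height $0$ at time $a$ and returns at time $b$ multiplies
$|P|$ by the \emph{gain}
\[
\cG(a,b)=\frac{b-\bar t}{\bar t-a}=\frac{\int_a^b(b-t)h(t)\,dt}{\int_a^b(t-a)h(t)\,dt},
\qquad \bar t=\frac{\int_a^bt\,h(t)\,dt}{\int_a^bh(t)\,dt}.
\]
Since $h$ is nonincreasing, $\cG\ge1$.

The next lemma chooses flights whose gains multiply to about $h^{-1/3}$. Its proof rests on
the classical fact that the return map of a bouncing ball preserves area in the variables
time and energy.

\begin{lemma}\label{times}
There are $t_0<t_1<\dots<t_K\le\frac34\tau_0$ with the following properties. Let
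$p_0\gtrsim t_0/B$, $p_j=\cG(t_{j-1},t_j)p_{j-1}$, $L_j=L(t_j)$, and $r_j=p_jL_j/t_j$. Then,
uniformly in $j$,
\begin{enumerate}[label=(\alph*)]
\item $K\lesssim1$, $t_j-t_{j-1}\gtrsim t_j$, and $L_j\asymp L_{j-1}$;
\item $h\asymp h(t_j)$ on $[\frac12t_j,\frac54t_j]$, and $L\lesssim L_j$ on
$(0,\frac54t_j]$;
\item $L_j\gtrsim B$ and $L_jr_j\gtrsim B$;
\item $p_K\gtrsim B^{-1/2}h(\tau_0)^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{times}]
We have $L(\tau_0)=\kappa^{2\nu}h(\tau_0)^{-7/3}\in[\kappa^\nu,\kappa^2]$. Write
$L(\tau_0)=BM^I$ with an integer $I\le2\sqrt\ell$ and
$M\in[e^{\sqrt\ell},e^{2\sqrt\ell}]$. Let $T_i$ be the first time at which $L=BM^i$. Then
$T_I=\tau_0$ and
\begin{equation}\label{window}
h(T_i)\le h(t)\le(T_i/t)^2h(T_i)\qquad(t\le T_i).
\end{equation}

Suppose the last chosen time is $a\in[\frac12T_i,\frac34T_i]$. Let $\varrho=T_{i+1}/T_i$,
so that $\varrho^2/M=h(T_i)/h(T_{i+1})\ge1$. We choose further times, ending in
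$[\frac12T_{i+1},\frac34T_{i+1}]$, whose gains have a product $\Pi$ with
\begin{equation}\label{stage}
\Pi\ge c(\varrho^2/M)^{1/3}\qquad\text{and}\qquad\Pi\ge\varrho M^{-3/2}.
\end{equation}

\emph{Case $\varrho\ge M^3$.} We add only the time $b=T_{i+1}/2$. The interval
$[\frac34T_i,T_i]$ contributes at least $\varrho BM^i/16$ to $\int_a^b(b-t)h$. On the other
hand $\int_a^b(t-a)h\le BM^{i+1}\ell$. Thus $\Pi\ge\varrho/(16M\ell)$, which implies
\eqref{stage}.

\emph{Case $\varrho<M^3$.} Let
\[
\cA(s,b)=\min_{t'}\int_s^b(t-t')^2h(t)\,dt .
\]
The minimum is attained at $\bar t$. Away from integer endpoints we therefore have
$\partial_s\cA=-h(s)(\bar t-s)^2$ and $\partial_b\cA=h(b)(b-\bar t)^2$.

Let $I_0=[\frac78T_i,T_i]$. For $s\in[\frac78T_i,\frac34T_{i+1}]$ define $\Psi(s)>s$ by
$\cA(s,\Psi(s))=\cA(\frac78T_i,T_i)$. Comparison with constant weights and \eqref{window}
show that $\Psi$ is well defined and
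\begin{equation}\label{lengths}
\tfrac12|I_0|\le\Psi(s)-s\le(2\varrho^2/M)^{1/3}|I_0|=o(T_{i+1}).
\end{equation}
The map $\Psi$ is continuous, increasing, and piecewise $C^1$, with
\[
\Psi'(s)=\frac{h(s)}{h(\Psi(s))}\,\cG(s,\Psi(s))^{-2}.
\]

The intervals $\Psi^k(I_0)$ are adjacent. By \eqref{lengths}, one of them, with
$k\le16\varrho$, lies in $[\frac12T_{i+1},\frac34T_{i+1}]$. By \eqref{lengths} again, some
$s\in I_0$ whose first $k$ iterates, and $s$ itself, are not integers satisfies
$(\Psi^k)'(s)\le(2\varrho^2/M)^{1/3}$. We add the times $s,\Psi(s),\dots,\Psi^k(s)$. The
chain rule and $\cG(a,s)\ge1$ give
\[
\Pi^2\ge\frac{h(s)}{h(\Psi^k(s))\,(\Psi^k)'(s)}\ge c(\varrho^2/M)^{2/3}.
\]
Since $\varrho<M^3$, this gives both parts of \eqref{stage}.

In the second case, the values of each of $t$, $h(t)$, and $L(t)$ on
$[\frac14T_i,T_{i+1}]$ differ by at most a factor $M^C$. Together with \eqref{window}, this
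gives (a), (b), and $L_j\gtrsim B$.

The quantity $L_jr_j=p_jL_j^2/t_j$ is $\gtrsim B$ for $j=0$. Passing from $i$ to $i+1$
multiplies it by at least $c\,\Pi M^2/\varrho\ge1$. At the intermediate times it drops by
at most a factor $M^C$, because $p_j$ is nondecreasing. This proves (c).

Finally, $p_0\gtrsim B^{-1/2}h(T_0)^{-1/2}\gtrsim B^{-1/2}h(T_0)^{-1/3}$. The first bounds
in \eqref{stage} telescope, and $c^I\gtrsim1$. This proves (d).
\end{proof}

For $j\ge1$, $b=t_j$, and $|a-t_{j-1}|\le\sqrt\delta\,t_{j-1}$, properties (a) and (b) give
\[
\int_a^bh\asymp\frac{L_j}a,\qquad \int_a^b(t-a)h\asymp L_j,\qquad
\int_a^b(b-t)h\asymp\frac{bL_j}a .
\]
Using these bounds, and differentiating the last two integrals in $a$, we obtain
\begin{equation}\label{geom}
\bar t-a\asymp a,\quad \cG(a,b)\asymp\frac ba,\quad r_j\asymp r_{j-1},\quad
\cG(a,b)=\bigl(1+\tO(\sqrt\delta)\bigr)\cG(t_{j-1},t_j).
\end{equation}

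\subsection{Realization of the flights by a convex objective}\label{sec:relay}

Each flight takes place in its own coordinate. When that coordinate returns to height $0$,
a steep term stops it and launches the next one. The same term sets an auxiliary coordinate
in motion, which prevents the term from acting again.

We call a coordinate \emph{free at time $n$} if the following three conditions hold.
\begin{itemize}
\item It starts with height and momentum $0$, and its momentum is nondecreasing up to time
$n$.
\item It occurs in only one term.
\item This term exerts no force on it during $[n,\tau_1]$, whatever further forces act on
it from time $n$ on, provided that its momentum stays nonnegative.
\end{itemize}

\begin{prop}\label{relay}
Terms can be added so that, at a time $n\le\frac45\tau_0$, some coordinate is free and has
momentum $\gtrsim B^{-1/2}h(\tau_0)^{-1/3}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{relay}]
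Let
\[
R=D+p_*\int_0^{t_0}h,\qquad s_0=R\Big/\!\int_0^{t_0}t\,h(t)\,dt,\qquad p_0=s_0t_0-p_* .
\]
Since $h(t)\le\min\{H,B/t^2\}$ on $(0,T_0]$, we have $1\le D\le R\lesssim D\sqrt B$ and
$s_0\asymp R/B$. Since $h$ is nonincreasing, $p_*\le s_0t_0/2$. Thus $p_0\asymp Rt_0/B$. We
apply Lemma~\ref{times} with this $p_0$, and note that $r_0\asymp R$.

We use coordinates $y^0=y,y^1,\dots,y^{K+1}$ and $z^1,\dots,z^{K+1}$, with heights $Y^j$
and $Z^j$. Steps 1 and 2 describe a trajectory in which each term acts only during one time
interval. Step 3 verifies that it exerts no force at other times, so that this is the true
trajectory.

The induction hypothesis for $1\le j\le K$ is as follows. At an integer time $a$ with
$|a-t_{j-1}|\le\sqrt\delta\,t_{j-1}$, the coordinate $y^j$ has momentum
$p\in[\frac12p_{j-1},2p_{j-1}]$, and its height has so far stayed in $[0,\delta r_j]$. For
$j=0$ we put $a=0$ and $p=p_*$. The implicit constants below depend only on this hypothesis
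and on Lemma~\ref{times}, so they do not grow with $j$.

\emph{Step 1: the flight.} Let $b=t_j$. For $j\ge1$ put $s=p/(\bar t-a)$, $w=\delta r_j$,
and $\hat X(a)=0$. For $j=0$ put $s=s_0$, $w=\delta D$, and $\hat X(0)=D$. In both cases
$s\asymp p_j/b=r_j/L_j$.

Add the term $\psi(y^j)$ with $\psi(0)=0$ and $\psi'(y)=s\chi(y/w-1)$. For $j\ge1$ its
second and third derivatives are $\tO(1/(\delta L_j))$ and $\tO(1/(\delta^2L_jr_j))$. For
$j=0$ both are $\tO(\delta^{-2}B^{-1/2})$. By (c) they tend to zero. The force of this term
lies in $[-s,0]$ and equals $-s$ at heights at least $3w$.

We compare the motion with $\hat P(t)=p-s(t-a)$ and $\hat X'=h\hat P$. By the choice of $s$
we have $\hat X(b)=0$. The function $\hat X$ increases and is concave up to
$t^*=a+p/s\le(a+b)/2$, and it decreases afterwards. Moreover
$\hat X(t^*)\ge\hat X((a+3b)/4)\gtrsim sL_j$. Hence
\begin{equation}\label{ideal}
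\hat X\gtrsim r_j\ \text{ on }[\tfrac12(a+t^*),t^*],\qquad
-\hat X'(t)\asymp r_j/b\ \text{ for }|t-b|\le\sqrt\delta\,b .
\end{equation}

For $j=0$ the height exceeds $3w$ from the start. For $j\ge1$ it does so after
$\tO(\delta a)$ steps, because the momentum is at least $p/2$ during the first
$\sqrt\delta\,a$ steps. Let $n'$ be the first later time with $Y^j<3w$. For
$a\le n\le\min\{n',\frac54b\}$, recursion \eqref{free} gives
\begin{equation}\label{compare}
P_n=\hat P(n)+\tO(\delta sn),\qquad Y^j_n=\hat X(n)+\tO(\delta r_j).
\end{equation}
Here we used that the sums over $a<i\le n$ satisfy $\sum ih_i\lesssim L_j$,
$\sum h_i|\hat P(i)|\lesssim r_j$, and $\sum h_i\lesssim\sqrt{L_j}\le\delta L_j$. The last
bound controls the passage from the sum to the integral.

By \eqref{ideal} and \eqref{compare}, $n'\le b+\tO(\delta b)$. Since $P_{n'}<0$, we have
$n'\ge(1-\tO(\delta))t^*\ge\frac12(a+t^*)$. Since also $\hat X(n')\le\tO(\delta r_j)$,
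\eqref{ideal} forces $n'=b+\tO(\delta b)$.

Within $\tO(\delta b)$ further steps the height becomes nonpositive, first at a time $n$.
At that time $|Y^j_n|\lesssim r_j/b$, and the momentum is $-\pin$ with
$\pin=(1+\tO(\delta))|\hat P(b)|$. Here $|\hat P(b)|=\cG(a,b)p$ for $j\ge1$, and
$|\hat P(b)|=p_0$ for $j=0$. The maximal height during the flight is $\gtrsim r_j$.

\emph{Step 2: the transfer.} Let $\tau=\delta^2b$ and $S=\pin/\tau$. Define $\phi$ by
$\phi(0)=0$ and $\phi'(x)=S\chi(x/(\delta^3r_j))$. Consider an auxiliary scalar which starts
at time $n$ in the state of $-y^j$ and feels the force $-\phi'$.

Its height exceeds $3\delta^3r_j$ after $\tO(\delta\tau)$ steps. Until it returns below this
level, and for $i\lesssim\tau$, it satisfies
\[
P_{n+i}=S(\tau-i)+\tO(\delta\pin),\qquad
X_{n+i}=S\sum_{l=1}^ih_{n+l}(\tau-l)+\tO(\delta^3r_j).
\]
Note that $Sh(b)\tau^2\asymp\delta^2r_j$. By (b), the return occurs at some
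$i\lesssim\tau$. The momentum is then negative, so $i\ge\tau/2$. Since $h$ is
nonincreasing, the sum is at least $h(n+\tau)\,i\,(\tau-\frac{i+1}2)$. Therefore
$i\ge(2-\tO(\delta))\tau$.

After $\tO(\delta\tau)$ further steps, at a time $a'$, the height is nonpositive and the
momentum is $-\pout$, where
\[
(1-\tO(\delta))\pin\le\pout\lesssim\pin .
\]
Let $\lambda=1-\delta^{1/4}$ and $\zeta=(\pout/\pin-\lambda^2)^{1/2}$, so that
$\delta^{1/4}\le\zeta^2\lesssim1$. Add the term
\begin{equation}\label{wall}
\frac{\phi(-y^j-\lambda y^{j+1}-\zeta z^{j+1})}{1+\lambda^2+\zeta^2}.
\end{equation}
Its second and third derivatives are $\tO(1/(\delta^5L_j))$ and $\tO(1/(\delta^8L_jr_j))$,
which tend to zero.

On $[n,a']$ the argument of $\phi$ moves exactly as the auxiliary scalar. The momentum of
$y^j$ therefore increases monotonically by $(\pin+\pout)/(1+\lambda^2+\zeta^2)=\pin$. So
$y^j$ ends with momentum exactly $0$ and height in $[-\tO(\delta^2r_j),0]$. The coordinates
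$y^{j+1}$ and $z^{j+1}$ end with momenta $\lambda\pin$ and $\zeta\pin$, and
$0\le Y^{j+1}\lesssim\delta^2r_j$ up to time $a'$.

We have $a'=t_j+\tO(\delta t_j)$. By \eqref{geom}, each flight and transfer changes the
ratio of the true momentum to its target in Lemma~\ref{times} by a factor
$1+O(\delta^{1/4})$. Since $K\delta^{1/4}\to0$, the induction hypothesis is preserved, and
$y^{K+1}$ receives momentum at least $p_K/2$.

\emph{Step 3: no other forces.} The term $\psi(y^j)$ exerts no force before time $a$, when
$y^j\le w$. It exerts none from time $n$ on, when $y^j\le0$.

The term \eqref{wall} exerts no force before time $n$, when $y^j\ge0$ and
$y^{j+1}=z^{j+1}=0$. At time $a'$ we have $Y^j+\lambda Y^{j+1}+\zeta Z^{j+1}\ge0$, and this
sum increases while $y^{j+1}$ has nonnegative momentum. For $j=K$ this is all we need.

For $j<K$, comparison of the momenta gives $Z^{j+1}\ge(\zeta/\lambda)Y^{j+1}$ at the top of
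the flight of $y^{j+1}$. From then on $\zeta Z^{j+1}\gtrsim\delta^{1/4}r_j$, whereas $Y^j$
and $Y^{j+1}$ are at least $-\tO(\delta^2r_j)$. So the sum stays nonnegative.

Likewise, if $m\ge1$, the coordinate $z$ of Lemma~\ref{launch} has height at least $4$, and
height $\gtrsim r_0$ by the time $y$ becomes negative. Hence $y+z\ge1$ throughout. Thus
$y^{K+1}$ is free at a time $t_K+\tO(\delta t_K)\le\frac45\tau_0$.
\end{proof}

\subsection{Exponential growth and proof of the lower bound}\label{sec:end}

The steps are now long enough for the force to be chosen separately at each iterate. This
allows transfers which gain momentum.

Let $\theta=\frac1{100}$. For $a\in\N$ and $T\in4\N$, call the window $[a,a+T]$ \emph{good}
if $h_a\le(1+\theta/T)h_{a+T}$.

\begin{lemma}\label{pump}
Let $[a,a+T]\subseteq[1,\tau_1]$ be good, let $T^2\le\tau_1$, and put $h=h_{a+T}$. Let $w$
be free at time $a$ with momentum $P$. Suppose that $T$, $hT^2$, and $h^2T^2P$ exceed a
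large absolute constant. Let $\Sigma$ be the sum of the $h_n$ from the first step in which
$w$ moves up to $n=a+T$. Then one term can be added so that a new coordinate $w'$ is free at
time $a+T$ with momentum $\lambda P$, where
\[
\log\lambda\ge\frac\theta{2T}-C\mu N\Sigma .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{pump}]
By \eqref{small}, $\mu N\Sigma=o(1)$. For $n\le a$ we have $0\le w_n\le2P_n\Sigma$. By
\eqref{cd}, the velocity of $w$ therefore satisfies
\begin{equation}\label{vel}
(1-C\mu N\Sigma)\alpha^nP_n\le c_nv_n\le\alpha^nP_n .
\end{equation}
In particular, $w_n$ is nondecreasing up to time $a$, and $v:=v_a=(1+o(1))P$.

For $0\le t\le T$ let $g_t=\min\{t,T/4,T-t\}$. Put $\bar g=\sum_tg_t=3T^2/16$ and
$\Delta=2v(1+\theta/T)/\bar g$. Consider an auxiliary scalar which starts in the state of
$w$ at time $a$ and feels the force $-\Delta g_t$ at time $a+t$. Denote its position and
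velocity at that time by $x_t$ and $u_t$.

As long as $|u|\le2v$ we have $|x|\le Cv\Sigma$, and hence $|\eta u+\mu x|=o(v/T^2)$ by
\eqref{small}. By induction this holds throughout the window, and
\[
|u_t-\bar u_t|\le\frac{2\theta v}T,\qquad\text{where}\quad
\bar u_t=\Delta\Bigl(\frac{\bar g}2-\sum_{s<t}g_s\Bigr).
\]
We have $\bar u_t=-\bar u_{T+1-t}$, and $\bar u_t\ge\frac23v$ for $t\le T/4$. Since the
window is good,
\[
|x_{T-t}-x_t|\le4\theta hv\quad(0\le t\le T/4),\qquad
x_t-x_{t-1}\ge\tfrac12hv\quad(1\le t\le T/4).
\]
So the intervals $I_t$ with endpoints $x_t$ and $x_{T-t}$, $0\le t\le T/4$, lie in
increasing order with gaps at least $hv/4$. Also, $u_t$ decreases for $1\le t\le T$. Hence
$x_t\ge\min I_{T/4}$ for $T/4\le t\le3T/4$.

Define $\phi'$ to be $0$ up to $\max I_0$, equal to $t\Delta$ on $I_t$, and equal to
$T\Delta/4$ from $\min I_{T/4}$ on. Fill the gaps with rescaled copies of $\chi$, and let
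$\phi(0)=0$. Then $\phi$ is convex and nonnegative, $\phi'(x_t)=\Delta g_t$ for all $t$, and
\[
\phi''\le\frac C{hT^2},\qquad |\phi'''|\le\frac C{h^2T^2v}.
\]

Define $\lambda>0$ by $1+\lambda^2=\frac\Delta P\sum_{t<T}e_{a+t}g_t$. Then $\lambda\le2$,
and $\phi(w-\lambda w')/(1+\lambda^2)$ is a term. It exerts no force before time $a$,
because $w_n\le w_a\le\max I_0$. During the window $w-\lambda w'$ follows the auxiliary
scalar. The momentum of $w$ thus decreases monotonically to $0$, and that of $w'$ increases
to $\lambda P$.

Afterwards the height of $w-\lambda w'$ is nonincreasing while $w'$ has nonnegative
momentum. As $c_n$ is nonincreasing, $w-\lambda w'\le\max\{x_T,0\}\le\max I_0$. So $w'$ is
free.

Finally, $e_{a+t}\ge\alpha^{-a}c_{a+T}$ and $c_a-c_{a+T}\le\mu N\Sigma$. With \eqref{vel}
this gives $1+\lambda^2\ge2(1+\theta/T)(1-C\mu N\Sigma)$, which implies the claimed bound.
\end{proof}

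\begin{proof}[Proof of item (iii) of Theorem~\ref{main}]
We may assume $\nu<\frac1{10}$ and, by Subsection~\ref{sec:red}, that \eqref{nstar} holds.
Start with the free coordinate of Proposition~\ref{relay}. In each of two rounds we tile an
interval by windows of length $T$ and apply Lemma~\ref{pump} in every good window. At all
other times the momentum of the free coordinate is constant.

Since $h_1/h_{n_*}\le\kappa$, at most $CT\ell$ windows of a round are not good. Each $h_n$
occurs in at most two of the sums $\Sigma$. By \eqref{small}, the losses $C\mu N\Sigma$
therefore add up to $o(1)$. In particular, the momentum of the current free coordinate never
falls below half of an earlier value.

In the first round we tile $[\frac45\tau_0,\tau_0]$, with
\[
T^2=(1+o(1))\,\tau_0\kappa^{-\nu/2}=(1+o(1))\,\kappa^{\nu/2}h(\tau_0)^{-5/3}.
\]
Then $T\to\infty$ and $hT^2\ge c\kappa^{\nu/2}$. Proposition~\ref{relay} gives
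$h^2T^2P\gtrsim\kappa^{\nu/2}B^{-1/2}$, so Lemma~\ref{pump} applies. There are at least
$cT\kappa^{\nu/2}$ good windows, and the round ends with $P\ge\exp(c\kappa^{\nu/2})$.

In the second round we tile $[\frac12\tau_1,\tau_1]$, with
$T^2=(1+o(1))\tau_1\kappa^{-1/4}$. Now $hT^2\ge\frac12\kappa^{1/28}$, and hence
$T\to\infty$. Also $h^2T^2P\to\infty$, because $h\ge1/\kappa$. There are at least
$cT\kappa^{1/4}$ good windows.

At the end of the last good window, at a time $n\le\tau_1<n_*$, the free coordinate $w$ has
momentum $P\ge\exp(c\kappa^{1/4})$. Thus $w_n\ge\frac12h_nP\ge\exp(\kappa^{2/9})$, and
$h_{n+1}\ge1/\kappa$. Every coordinate occurs in at most three terms, the starting point has
norm $1$, and $w$ vanishes during the first $m$ steps of the unshifted iteration.
Lemma~\ref{exit} completes the proof.
\end{proof}

\end{document}
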